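# Random density matrices: Extremal properties of the Hilbert-Schmidt ensemble among the outputs of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean entropy and the mean root fidelity are known exactly for the partial trace of a Haar-random pure state. We show that these formulas are sharp bounds for other quantum channels. Consider channels from dimension $N=nm$ to dimension $n$, with $m$ an integer, whose mean output is maximally mixed. For all $n$ and $m$, the partial trace minimizes the mean output entropy and maximizes the mean-square Bures distance to the maximally mixed state. Up to a unitary on the input, it is the only channel that does so. For $m>n$, it also maximizes the mean-square Bures distance to every fixed state, and between two independent outputs. These results follow from an exact comparison between Gaussian matrices with dependent entries and the Wishart-Laguerre ensemble. For channels with arbitrary mean output, we prove asymptotic bounds as $n\to\infty$ with $\ln N=o(n)$. If also $N\ge n^2$, both the Holevo information of the outputs and the mean-square Bures distance between two of them are at most $(1+o(1))n^2/(2N)$, and the constant is optimal.

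## I. Introduction

How much of the difference between two states of a large system can be seen in a small one? The question arises in the foundations of statistical mechanics and in the compression of quantum information. A natural measure of this difference is the Bures distance [1,2],

$$
d_B^2(\rho_1,\rho_2)=\operatorname{tr}\rho_1+\operatorname{tr}\rho_2-2\sqrt{\mathcal F(\rho_1,\rho_2)},\qquad
\sqrt{\mathcal F(\rho_1,\rho_2)}=\operatorname{tr}\sqrt{\sqrt{\rho_1}\rho_2\sqrt{\rho_1}},
$$

which is a metric on all positive semidefinite matrices. A second measure is built from the entropy $S(\rho)=-\operatorname{tr}\rho\ln\rho$.

The standard model takes a Haar-random vector in $\mathbb C^n\otimes\mathbb C^m$ and traces out the second factor. The resulting state $\rho_{\rm HS}$ follows the Hilbert-Schmidt measure with parameters $(n,m)$ [3]. Its mean entropy is given by Page's formula [4]. Its fidelity was studied in low dimensions in Ref. [5] and in large dimension in Ref. [6]. Laha, Aggarwal and Kumar [7] found the exact mean root fidelity, both with a fixed state and with a second random state. The variance was added in Ref. [8].

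In applications, the state is usually confined to an $N$-dimensional subspace $\mathcal H_R\subset\mathbb C^n\otimes\mathbb C^r$, such as an energy shell. By Stinespring's theorem, this is the same as sending a Haar-random $\psi\in\mathbb C^N$ through an arbitrary channel $\Phi$ with $n$-dimensional output. We write

$$
\rho=\Phi(|\psi\rangle\langle\psi|),\qquad \omega=\langle\rho\rangle=\Phi(\mathbb 1/N).
$$

Canonical typicality says that $\rho$ is close to $\omega$ when $N\gg n^2$ [9–11]. Conversely, an output dimension of order $\sqrt N$ suffices to keep pure states distinguishable [12,13]. Exact averages are known for special subspaces [14], while the general bounds of Refs. [9,11,13] rest on second moments. In particular, Lemma 6 of Harrow, Montanaro and Short [13] shows that the partial trace maximizes the mean-square Hilbert-Schmidt distance between outputs. Second moments do not give the sharp answer for fidelity or entropy.

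In this work we prove that the formulas of Refs. [4,7] solve an extremal problem over channels.

- If $N=nm$ and $\omega$ is maximally mixed, they are exact lower bounds in finite dimension. This holds for all $m$ for the entropy and for the fidelity with $\omega$. It holds for $m>n$ for the fidelity with any other fixed state, or with an independent output.
- For arbitrary $\omega$, the partial trace is asymptotically optimal for $S(\omega)-\langle S(\rho)\rangle$ and for the mean-square Bures distance between independent outputs. Here $n\to\infty$, $\ln N=o(n)$, and $N$ is at least of order $n^2$.

The closest result in random matrix theory that we know is the extremum principle of Brailovskaya and van Handel [15]. It concerns integer moments of matrices with independent entries. We allow dependent entries and compare logarithms of determinants. We use Hajek's idea of comparing diffusions through convexity [16], applied to the Wishart process [17]. The main task is to find the convexity, which is not automatic in several dimensions. The asymptotic bounds use the adaptive interpolation of Barbier and Macris [18], and the resulting variational expression is of the kind known from deterministic equivalents [19].

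Section II contains the finite-dimensional results, and Sec. III treats arbitrary channels. Section IV compares them with earlier bounds, and Sec. V concludes. Two calculations are placed in the Appendices.

## II. Exact bounds in finite dimension

Identify $\mathbb C^n\otimes\mathbb C^r$ with the $n\times r$ matrices. Given an orthonormal basis $Z_\alpha$ and numbers $0\le p_\alpha\le1$, put

$$
G=\sum_{\alpha=1}^{nr}\sqrt{p_\alpha}\,g_\alpha Z_\alpha,\qquad X=GG^\dagger, \tag{1}
$$

where the $g_\alpha$ are independent standard complex Gaussians. When $r=m$ and all $p_\alpha=1$, $X$ is the Wishart-Laguerre matrix $W$.

To describe a channel, let the first $N$ basis elements span $\mathcal H_R$. Take $p_\alpha=1$ for these and $p_\alpha=0$ for the rest. Then $X=T\rho$, where $T=\operatorname{tr}X$ has the law Gamma$(N)$ and is independent of $\rho$. With $(x)_a=\Gamma(x+a)/\Gamma(x)$, this gives

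$$
\langle\sqrt{\mathcal F(X,\sigma)}\rangle=(N)_{1/2}\langle\sqrt{\mathcal F(\rho,\sigma)}\rangle,\qquad
\langle\operatorname{tr}X\ln X\rangle=\langle T\ln T\rangle-N\langle S(\rho)\rangle. \tag{2}
$$

Both quantities reduce to determinants through

$$
\sqrt x=\frac1\pi\int_0^\infty\ln\Big(1+\frac x{s^2}\Big)ds,\qquad
-x\ln x=\int_0^\infty\Big[\ln\Big(1+\frac xs\Big)-x\ln\Big(1+\frac1s\Big)\Big]ds. \tag{3}
$$

A scalar added to a matrix stands for that multiple of the identity.

### A. Comparison with the Wishart-Laguerre ensemble

**Theorem 1.** *Let $X$ be as in Eq. (1), with $\langle X\rangle=m\mathbb 1$ for a positive integer $m$. Let $A$ be positive definite. If $A$ is a multiple of the identity, or if $m>n$, then*

$$
\langle\ln\det(A+X)\rangle\ge\langle\ln\det(A+W)\rangle. \tag{4}
$$

The two cases have a common first step. Let $f$ be a convex $C^2$ function on positive semidefinite matrices, with derivatives of polynomial growth. Extend its derivatives complex-linearly, so that $f''[M,M^\dagger]\ge0$ for every complex matrix $M$. Gaussian integration by parts gives

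$$
\frac d{dt}\langle f(tX)\rangle=m\langle f'(tX)[\mathbb 1]\rangle+t\sum_\alpha p_\alpha\big\langle f''(tX)[Z_\alpha G^\dagger,GZ_\alpha^\dagger]\big\rangle .
$$

Replacing every $p_\alpha$ by $1$ can only increase the sum. The full sum is independent of the basis, and can be evaluated with matrix units $e_{ij}$. Therefore

$$
\frac d{dt}\langle f(tX)\rangle\le\langle\mathcal Lf(tX)\rangle,\qquad
\mathcal Lf(Y)=mf'(Y)[\mathbb 1]+\sum_{i,j,k}Y_{kj}f''(Y)[e_{ij},e_{ki}]. \tag{5}
$$

Equality holds for $X=W$.

#### 1. Scalar $A$ and arbitrary $m$

Let $\xi\in\mathbb C^n$ be a standard complex Gaussian vector. For $h,v>0$ define

$$
U(Y;h,v)=\Pr[\xi^\dagger(v+Y)^{-1}\xi>h],\qquad V(Y;h,v)=\int_v^\infty U(Y;h,v')\,dv'.
$$

The event defining $U$ says that $v+Y-\xi\xi^\dagger/h$ has a negative eigenvalue. Hence

$$
V(Y;h,v)=\Big\langle\big(\lambda_{\max}(\xi\xi^\dagger/h-Y)-v\big)_+\Big\rangle_\xi ,
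$$

which is convex in $Y$. On this function, $\mathcal L$ acts through the two scalar parameters alone. With $\nu=m-n$, Appendix A proves

$$
\mathcal LV=vV_{vv}+(\nu+2hv)V_v-2hV-h^2V_h. \tag{6}
$$

Fix $\theta>0$ and let $h_t=1/(\theta+1-t)$, so that $dh_t/dt=h_t^2$. Set

$$
\Delta(t,v)=\langle V(tX;h_t,v)\rangle-\langle V(tW;h_t,v)\rangle .
$$

For $0<t\le1$ and $v>0$, Eqs. (5) and (6) give

$$
\Delta_t\le v\Delta_{vv}+(\nu+2h_tv)\Delta_v-2h_t\Delta . \tag{7}
$$

The function $\Delta$ is continuous on $[0,1]\times[0,\infty)$. It vanishes at $t=0$, tends to zero uniformly as $v\to\infty$, and satisfies $|\Delta_v|\le1$. If $\nu<0$, then $W$ is singular, so $U(tW;h,v)\to1$ as $v\downarrow0$. In that case $\Delta_v(t,0+)\ge0$.

We claim that $\Delta\le0$. Define a bounded function $\beta\le0$ by $\beta(\infty)=0$ and

$$
\beta'(v)=\begin{cases}\ln(1+v^{-2}),&\nu\ge0,\\ e^{-v},&\nu<0.\end{cases}
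$$

In both cases $v\beta''+(\nu+2h_tv)\beta'\ge-L$, where $L=2+|\nu|$.

Suppose that $\Delta+\delta\beta-\delta(L+1)t$ is positive somewhere, for some $\delta>0$. It then attains a positive maximum at a point with $t>0$. This point also has $v>0$, because the function is strictly increasing in $v$ near zero. At the maximum,

$$
\Delta>0,\qquad \Delta_v=-\delta\beta',\qquad \Delta_{vv}\le-\delta\beta'',\qquad \Delta_t\ge\delta(L+1).
$$

But Eq. (7) then gives $\Delta_t\le\delta L$, a contradiction. Letting $\delta\downarrow0$ proves the claim.

At $t=1$ we obtain $\langle V(X;h,s)\rangle\le\langle V(W;h,s)\rangle$ for all $h,s>0$. Now

$$
\int_0^\infty U(Y;h,v)\,dh=\operatorname{tr}(v+Y)^{-1},\qquad
\int_0^\infty|U(X;h,v)-U(W;h,v)|\,dh\le\frac{n(\|X\|+\|W\|)}{v^2}.
$$

The second bound justifies Fubini's theorem. Integrating over $h$ therefore gives

$$
0\ge\int_s^\infty\big\langle\operatorname{tr}(v+X)^{-1}-\operatorname{tr}(v+W)^{-1}\big\rangle dv
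=\langle\ln\det(s+W)\rangle-\langle\ln\det(s+X)\rangle .
$$

#### 2. Arbitrary $A$ and $m>n$

For $Y\ge0$ and $\tau>0$, let $\mathcal W^a_\tau(Y)$ be the noncentral Wishart law, defined by

$$
\langle e^{-\operatorname{tr}HY'}\rangle=\det(1+\tau H)^{-a}\exp\big[-\operatorname{tr}YH(1+\tau H)^{-1}\big],\qquad H\ge0. \tag{8}
$$

For every real $a>n-1$, this is a probability law on positive matrices, with the usual zonal-polynomial density [20]. The continuity theorem for Laplace transforms extends its existence to $a=n-1$. Since $m>n$, we may thus take $a=m$, $m-1$ or $m-2$.

Let $f(Y)=-\ln\det(A+Y)$, and let $F_\tau(Y)$ be the average of $f$ under $\mathcal W^m_\tau(Y)$. Write $Y=G_0G_0^\dagger$ with $G_0$ of size $n\times m$. The law in question is that of $(G_0+\sqrt\tau Z)(G_0+\sqrt\tau Z)^\dagger$, where $Z$ has independent standard Gaussian entries. The heat equation in $G_0$ gives $\partial_\tau F_\tau=\mathcal LF_\tau$.

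We show that $F_\tau$ is convex. Let $M$ be Hermitian, let $z,w$ be independent standard Gaussian vectors, and put $u(z)=z^\dagger Mz-\operatorname{tr}M$. Then $\langle u\rangle=0$ and

$$
\langle u(z)e^{-\tau z^\dagger Hz}\rangle=-\tau\det(1+\tau H)^{-1}\operatorname{tr}MH(1+\tau H)^{-1}.
$$

Comparing this with the derivatives of Eq. (8) in $Y$ yields

$$
\begin{aligned}
F_\tau'(Y)[M]&=\tau^{-1}\langle u(z)f(Y'+\tau zz^\dagger)\rangle,&& Y'\sim\mathcal W_\tau^{m-1}(Y),\\
F_\tau''(Y)[M,M]&=\tau^{-2}\langle u(z)u(w)f(Y'+\tau zz^\dagger+\tau ww^\dagger)\rangle,&& Y'\sim\mathcal W_\tau^{m-2}(Y),
\end{aligned} \tag{9}
$$

with $Y'$ independent of $z,w$. To justify this for our $f$, integrate along a segment of matrices $Y$. Each formula then equates two finite signed measures with the same Laplace transform and with all moments finite. The right sides of Eq. (9) are continuous in $Y$ and of polynomial growth, so $F_\tau$ has the regularity required in Eq. (5).

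For fixed $Y'$, put

$$
\hat z=\frac{\sqrt\tau\,(A+Y')^{-1/2}z}{\sqrt{1+\tau z^\dagger(A+Y')^{-1}z}},
$$

and define $\hat w$ likewise. The determinant formula for a rank-two perturbation gives

$$
f(Y'+\tau zz^\dagger+\tau ww^\dagger)=f(Y'+\tau zz^\dagger)+f(Y'+\tau ww^\dagger)-f(Y')+\sum_{l\ge1}\frac{|\hat z^\dagger\hat w|^{2l}}l .
$$

The first three terms drop out of Eq. (9), since $\langle u\rangle=0$. The series has nonnegative terms and is at most $\ln(1+\tau z^\dagger A^{-1}z)$, so it can be averaged term by term. Writing $\|\cdot\|_2$ for the Hilbert-Schmidt norm, we find

$$
F_\tau''(Y)[M,M]=\frac1{\tau^2}\sum_{l\ge1}\frac1l\Big\langle\big\|\langle u(z)(\hat z\hat z^\dagger)^{\otimes l}\rangle_z\big\|_2^2\Big\rangle_{Y'}\ge0 .
$$

By Eq. (5), $\langle F_{1-t}(tX)\rangle$ is nonincreasing on $(0,1)$. Its limits at $0$ and $1$ are $\langle f(W)\rangle$ and $\langle f(X)\rangle$. This completes the proof of Theorem 1. ∎

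### B. Mean entropy, mean root fidelity and mean-square Bures distance

Call a channel *balanced with parameter $m$* if $N=nm$ for an integer $m$ and $\omega=\mathbb 1/n$. The dimension $r$ of its environment is unrestricted.

**Theorem 2.** *Let $\rho$ be the output of a balanced channel with parameter $m$ on a Haar-random input.*

*(a) For all $n$ and $m$,*

$$
\langle S(\rho)\rangle\ge\langle S(\rho_{\rm HS})\rangle,\qquad
\langle d_B^2(\rho,\mathbb 1/n)\rangle\le\langle d_B^2(\rho_{\rm HS},\mathbb 1/n)\rangle .
$$

*(b) If $m>n$, then $\langle d_B^2(\rho,\sigma)\rangle\le\langle d_B^2(\rho_{\rm HS},\sigma)\rangle$ for every density matrix $\sigma$.*

*(c) Let $\rho_1,\rho_2$ be independent outputs of balanced channels with parameters $m_1,m_2>n$. Then*

$$
\langle\sqrt{\mathcal F(\rho_1,\rho_2)}\rangle\ge\sum_{k=1}^n w_k\frac{(m_1-k+1)_{1/2}(m_2-k+1)_{1/2}}{(nm_1)_{1/2}(nm_2)_{1/2}},
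\qquad w_k=\frac2\pi(n-k+1)_{1/2}(k)_{-1/2}. \tag{10}
$$

*Equality in either part of (a), in (b) for one invertible $\sigma$, or in (c), holds if and only if each channel involved is a unitary followed by the partial trace.*

The right side of Eq. (10) is the Hilbert-Schmidt average of Ref. [7], in the form given in Ref. [8].

*Proof.* Both $\operatorname{tr}X$ and $\operatorname{tr}W$ have the law Gamma$(nm)$. Apply Theorem 1 with $A=s$ for the entropy and $A=s^2\sigma^{-1}$ for the fidelity. Equations (2) and (3) then give (a) and (b), with singular $\sigma$ covered by continuity. For (c), apply (b) first to $\rho_2$ at fixed $\rho_1$, and then to $\rho_1$.

Suppose that equality holds in (a) or (b), taking $\sigma=\mathbb 1/n$ in (a). The difference

$$
\langle\ln\det(1+\sigma X/s)\rangle-\langle\ln\det(1+\sigma W/s)\rangle
$$

is continuous and nonnegative, and has zero integral against a positive weight. It therefore vanishes for every $s>0$. Its expansion at large $s$ gives $\langle\operatorname{tr}(\sigma X)^2\rangle=\langle\operatorname{tr}(\sigma W)^2\rangle$.

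Put $E=\sum_{\alpha\le N}Z_\alpha^\dagger\sigma Z_\alpha$. Wick's formula gives

$$
\langle\operatorname{tr}(\sigma X)^2\rangle=m^2\operatorname{tr}\sigma^2+\operatorname{tr}E^2 .
$$

For $W$ the last term equals $m$. Thus $\operatorname{tr}E^2=m=\operatorname{tr}E$. Moreover $0\le E\le\mathbb 1$, because the same sum over all $\alpha$ equals $\mathbb 1$. So $E$ is a projector of rank $m$, and $Z_\alpha E=0$ for $\alpha>N$. It follows that $\mathcal H_R$ contains the product subspace $\{Z:ZE=Z\}$. Both have dimension $nm$, so they coincide.

Equality in (c) forces equality in (b) for the first channel at almost every Hilbert-Schmidt state $\sigma$. Such states are invertible. The same argument applies to the second channel. The converses are immediate. ∎

In particular, Page's value is the least possible mean entanglement entropy of an $nm$-dimensional subspace whose $n$-dimensional marginal is maximally mixed.

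Theorem 1 also gives a finite-dimensional bound for unbalanced channels. Suppose that $N\omega\ge m\mathbb 1$ for an integer $m>n$. Then $\sqrt m\,(N\omega)^{-1/2}G$ satisfies its hypotheses, and

$$
\langle\sqrt{\mathcal F(\rho,\sigma)}\rangle\ge\frac{\sqrt{N/m}}{(N)_{1/2}}\Big\langle\sqrt{\mathcal F(W,\sqrt\omega\,\sigma\sqrt\omega)}\Big\rangle .
$$

The last factor is the semicorrelated Wishart average evaluated in Ref. [7].

## III. Arbitrary channels in large dimension

We now remove every assumption on $\omega$. The entropic quantity is the Holevo information $\chi=S(\omega)-\langle S(\rho)\rangle$, which equals the mean relative entropy of $\rho$ with respect to $\omega$. Define

$$
d_1(c)=\int_0^1\min(c,p)\frac{1-p}p\,dp,\qquad
d_2(c)=\frac4\pi\int_0^1\min(c,p)\sqrt{\frac{1-p}p}\,dp .
$$

Both functions are concave and nondecreasing, and both equal $1/2$ for $c\ge1$. For $c\le1$, $d_1(c)=c^2/2-c\ln c$.

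**Theorem 3.** *Let $n\to\infty$ with $\ln N=o(n)$, and put $c=N/n^2$. Uniformly over all channels from dimension $N$ to dimension $n$,*

$$
\chi\le\frac{d_1(c)+o(1)}c,\qquad
\langle d_B^2(\rho_1,\rho_2)\rangle\le\frac{d_2(c)+o(1)}c, \tag{11}
$$

*where $\rho_1,\rho_2$ are the outputs of the channel on independent Haar-random inputs. If $n$ divides $N$, the partial trace attains both bounds, up to the $o(1)$ terms.*

### A. Reduction to a scalar problem

In this section and Appendix B, divide $G$ by $\sqrt n$. Then $X=T\rho/n$, and the eigenvalues $\mu_i$ of $\Omega=\langle X\rangle$ have mean $c$. Let $X_1,X_2$ be independent copies of $X$. For $k=1,2$ set

$$
I(\mu,b)=\mu\ln\frac\mu b-\mu+b,\qquad
\ell_k(s,\mu)=\min_{b\ge0}\Big[\frac1k\ln\Big(1+\frac{b^k}{s^k}\Big)+I(\mu,b)\Big],
$$

with $I(0,b)=b$. Appendix B proves the following estimate.

**Lemma.** *For $0<\epsilon\le1$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that*

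$$
\langle\ln\det(1+X/s)\rangle\ge\sum_i\ell_1(s,\mu_i)-\frac{C_\epsilon}{1+s}\qquad(s>\epsilon), \tag{12}
$$

$$
\frac12\Big\langle\ln\det\Big(1+\frac{(\epsilon+X_1)(\epsilon+X_2)}{s^2}\Big)\Big\rangle\ge\sum_i\ell_2(s,\mu_i)-\frac{C_\epsilon}{1+s}\qquad(s>0). \tag{13}
$$

*Moreover, there is a random $K\ge1$, each of whose moments is bounded uniformly in the channel and the dimensions, such that*

$$
K^{-1}(1+\Omega)\le1+X_j\le K(1+\Omega),\qquad j=1,2. \tag{14}
$$

The functions $\ell_k$ can be integrated explicitly. For $\mu>0$, the minimizer is the unique solution of $b^k/(s^k+b^k)=\mu-b$. Call this common value $p(s)$. Then

$$
s=(\mu-p)\Big(\frac{1-p}p\Big)^{1/k},\qquad \ell_k(s,\mu)=\int_s^\infty p(s')\frac{ds'}{s'} .
$$

The function $\ln(1+\mu/s)$ has the same integral representation with $p_0(s)=\mu/(\mu+s)$. The inverse of $p_0$ is $s=\mu(1-p)/p$. Integrating over $s$, and computing the areas with the inverse functions, gives

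$$
\int_0^\infty\Big[\ln\Big(1+\frac\mu s\Big)-\ell_1(s,\mu)\Big]ds=d_1(\mu),\qquad
\frac2\pi\int_0^\infty\ell_2(s,\mu)\,ds=\mu-\frac{d_2(\mu)}2 . \tag{15}
$$

Both integrands are nonnegative. By concavity, $\sum_id_k(\mu_i)\le n\,d_k(c)$.

### B. Proof of the bounds

*Entropy.* By Eqs. (2) and (3), and $\langle T\ln T\rangle\ge N\ln N$,

$$
nc\,\chi\le\int_0^\infty\big[\ln\det(s+\Omega)-\langle\ln\det(s+X)\rangle\big]ds .
$$

For $s\le\epsilon$, Eq. (14) bounds the integrand by $n\langle\ln(K/s)\rangle$. For $s\ge N^2$, the integrand is at most $\langle\operatorname{tr}X^2\rangle/(2s^2)\le N^2/s^2$. In between we use Eqs. (12) and (15). Thus

$$
c\chi\le d_1(c)+\int_0^\epsilon\langle\ln(K/s)\rangle\,ds+\frac{C_\epsilon\ln(1+N^2)+1}n .
$$

Let $n\to\infty$ and then $\epsilon\downarrow0$.

*Bures distance.* Integrate Eq. (13) over $0<s<N^2$. Since $\ell_2(s,\mu)\le\mu^2/(2s^2)$, the omitted tail of $\sum_i\ell_2(s,\mu_i)$ is at most $1/2$. Equations (3) and (15) give

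$$
\langle d_B^2(\epsilon+X_1,\epsilon+X_2)\rangle\le n\,[d_2(c)+2\epsilon+o(1)].
$$

Also $d_B^2(X,\epsilon+X)\le n\epsilon$. Applying the triangle inequality and then letting $\epsilon\downarrow0$, we obtain

$$
\langle d_B^2(X_1,X_2)\rangle\le n\,[d_2(c)+o(1)].
$$

Finally, $(N)_{1/2}^2\le N$ implies $\langle d_B^2(X_1,X_2)\rangle\ge nc\,\langle d_B^2(\rho_1,\rho_2)\rangle$. This proves Eq. (11).

### C. Sharpness

Take the partial trace with $N=nm$, and let $a=\min(n,m)$ and $b=\max(n,m)$. Page's formula [4],

$$
\langle S(\rho_{\rm HS})\rangle=\sum_{j=b+1}^{N}\frac1j-\frac{a-1}{2b},
$$

gives $N\chi=N\ln(n/a)+a^2/2+O(1)=n^2d_1(c)+O(1)$.

For $m\ge n$, the mean root fidelity is the right side of Eq. (10) with $m_1=m_2=m$ [7]. For $m<n$ the same formula holds with the sum stopped at $k=m$. Indeed, for two $n\times m$ standard Gaussian matrices, $G_1^\dagger G_2$ has the law of $Z(G_2^\dagger G_2)^{1/2}$, with $Z$ an independent $m\times m$ standard Gaussian matrix. The unnormalized formula therefore applies with $(n,m_1,m_2)$ replaced by $(m,m,n)$.

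Vandermonde's identity gives $\sum_{k=1}^nw_k=n$, and $(x)_{1/2}^2=x+O(1)$. Hence

$$
N\langle d_B^2(\rho_1,\rho_2)\rangle=2\sum_{k=1}^nw_k\min(m,k)+O(n)=n^2[d_2(c)+o(1)].
$$

The last step is a Riemann sum in $p=k/n$, and is uniform in $m$. This completes the proof of Theorem 3. ∎

## IV. Comparison with second-moment bounds

For a balanced channel, the mean purity is at most Lubkin's value $(n+m)/(N+1)$ [21]. This gives

$$
\chi\le\ln\Big(1+\frac{n^2-1}{N+1}\Big).
$$

The bound tends to $\ln2$ when $m=n\to\infty$, whereas the true maximum tends to $1/2$. For $m\gg n$ it is too large by a factor of two. Theorem 2(a) gives the exact maximum for every $n$ and $m$.

For an arbitrary subspace, Popescu, Short and Winter [9] proved $\langle\|\rho-\omega\|_1\rangle\le n/\sqrt N$. When $N\ge n^2$ and $\ln N=o(n)$, Theorem 3 and Pinsker's inequality give

$$
\langle\|\rho-\omega\|_1^2\rangle\le2\chi\le(1+o(1))\frac{n^2}N .
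$$

In this regime their estimate thus holds in the stronger sense of relative entropy, with asymptotically the same constant. For relative entropy that constant is optimal. No lower bound on the eigenvalues of $\omega$ is needed.

The dimension required to keep pure states distinguishable was known up to constant factors [12,13]. Theorem 3 determines the constant for the mean-square Bures distance. Fix $0<\delta<1/2$. As $N\to\infty$, the least output dimension for which some channel has $\langle d_B^2(\rho_1,\rho_2)\rangle\ge\delta$ is

$$
n=(1+o(1))\sqrt{2\delta N}.
$$

For the lower bound, embed any smaller output space in one of dimension just below this value, and apply Eq. (11). For the upper bound, embed the input in dimension $n\lceil N/n\rceil$ and take the partial trace. The added dimensions are a vanishing fraction of the total, so the two Haar vectors can be coupled at mean-square distance $o(1)$.

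## V. Summary and outlook

The averages of Page and of Laha, Aggarwal and Kumar were derived for one ensemble. We have shown that they are sharp bounds over all balanced channels. This holds in every dimension for the entropy and the distance to the maximally mixed state, and for $m>n$ for the other Bures averages. Over all channels, the partial trace is asymptotically optimal for the Holevo information and the two-state Bures distance, in the regime of Theorem 3.

Several questions remain open. Our proof of Theorem 2(b,c) does not cover $m\le n$, because the law $\mathcal W^{m-2}_\tau(Y)$ need not exist there. We do not know whether the partial trace is exactly optimal for the two quantities of Theorem 3 among unbalanced channels in finite dimension. The trace distance would need a different argument, since it has no representation of the type (3).

## Appendix A: Derivation of Eq. (6)

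The change of variables $\zeta=(v+Y)^{-1/2}\xi$ gives

$$
U(Y;h,v)=\pi^{-n}\det(v+Y)\int_{|\zeta|^2>h}e^{-\zeta^\dagger(v+Y)\zeta}\,d\zeta .
$$

Thus $U$ is smooth for $h,v>0$. Its derivatives grow at most polynomially in $Y$, and decay exponentially as $h$ or $v$ grows. This justifies the differentiations below and the use of Eq. (5) for $V$.

Let $\Lambda=\det(v+Y)/\det(u+Y)$ and $R_v=(v+Y)^{-1}$. The definition of $\mathcal L$ gives

$$
\frac{\mathcal L\Lambda}\Lambda=m\operatorname{tr}(R_v-R_u)+\operatorname{tr}Y(R_v-R_u)^2-\operatorname{tr}R_v\operatorname{tr}YR_v+\operatorname{tr}R_u\operatorname{tr}YR_u .
$$

Use $YR_v=1-vR_v$ and $(u-v)YR_vR_u=uR_u-vR_v$, together with

$$
\begin{aligned}
\Lambda_v/\Lambda&=\operatorname{tr}R_v,&\Lambda_{vv}/\Lambda&=(\operatorname{tr}R_v)^2-\operatorname{tr}R_v^2,\\
\Lambda_u/\Lambda&=-\operatorname{tr}R_u,&\Lambda_{uu}/\Lambda&=(\operatorname{tr}R_u)^2+\operatorname{tr}R_u^2 .
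\end{aligned}
$$

The result is

$$
\mathcal L\Lambda=v\Lambda_{vv}+(\nu+1)\Lambda_v-u\Lambda_{uu}+(\nu-1)\Lambda_u+\frac{2(u\Lambda_u+v\Lambda_v)}{u-v}.
$$

Now set $u=v+\kappa$, and let $\hat U=\int_0^\infty e^{-\kappa h}U\,dh$. Then $\Lambda=\langle e^{-\kappa\xi^\dagger R_v\xi}\rangle=1-\kappa\hat U$. In the variables $(v,\kappa)$ the last identity reads

$$
\mathcal L\hat U=v\hat U_{vv}+(\nu+1)\hat U_v-2v\hat U_{v\kappa}-(\kappa\hat U)_{\kappa\kappa}.
$$

Laplace inversion gives

$$
\mathcal LU=vU_{vv}+(\nu+1+2hv)U_v-h^2U_h .
$$

Integrating from $v$ to infinity, with $U=-V_v$, yields Eq. (6).

## Appendix B: Proof of the Lemma

Define the adjoint pair of maps

$$
\eta(Q)=\frac1n\sum_{\alpha\le N}Z_\alpha QZ_\alpha^\dagger,\qquad
\eta^*(R)=\frac1n\sum_{\alpha\le N}Z_\alpha^\dagger RZ_\alpha .
$$

Let $e_a$ be an orthonormal basis of the Hermitian $r\times r$ matrices, and put $H_a=\eta(e_a)$. Orthonormality of the $Z_\alpha$, and the identity $\sum_ae_aMe_a=(\operatorname{tr}M)\mathbb 1$, give

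$$
\eta(\mathbb 1)=\Omega,\qquad \eta^*(\mathbb 1)\le\mathbb 1,\qquad \sum_aH_a^2=\Omega/n . \tag{B1}
$$

*Proof of Eq. (14).* Take $L\ge1$, a unit vector $x$, and $y=(L+\Omega)^{-1/2}x$. Then $y^\dagger Xy$ is a positive Gaussian quadratic form with mean at most $1$ and eigenvalues at most $1/(nL)$. Apply Bernstein's inequality on a $1/4$-net of at most $9^{2n}$ unit vectors [22]. For a universal $\gamma>0$, we obtain

$$
\|(L+\Omega)^{-1/2}(X-\Omega)(L+\Omega)^{-1/2}\|\le\tfrac12
$$

except with probability at most $2\cdot9^{2n}e^{-\gamma nL}$. When this holds for both copies, Eq. (14) holds with $K=2L$. The least admissible $K$ therefore has a uniform exponential tail.

*The interpolation.* Fix $k\in\{1,2\}$ and $s>0$. For $0\le t\le1$ and a deterministic $B\ge0$, put

$$
Y_j=\epsilon+B+tX_j,\qquad \phi(t,B)=\frac1k\langle\ln\det(s^k+Y_1\cdots Y_k)\rangle .
$$

For $k=1$, let $R_1=(s+Y_1)^{-1}$. For $k=2$, let $R_1=(Y_1+s^2Y_2^{-1})^{-1}$, and define $R_2$ by exchanging the indices. Set

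$$
J=1-tG_1^\dagger R_1G_1,\qquad q=\langle J\rangle,\qquad \bar R=\langle R_1\rangle .
$$

Since $R_1\le Y_1^{-1}$, we have $0<J\le\mathbb 1$. Also $\|1-J\|_2\le\sqrt n$, because $1-J$ has rank at most $n$. By symmetry between the copies,

$$
\partial_t\phi=t^{-1}\operatorname{tr}(1-q),\qquad\nabla_B\phi=\bar R.
$$

Choose $B=B_t$ by solving $dB/dt=-\eta(q^2)$ backwards from $B_1=0$. The right side is bounded and locally Lipschitz, so the solution exists on $[0,1]$ and is positive semidefinite.

Gaussian integration by parts in $G_1$ gives

$$
t^{-1}\operatorname{tr}q(1-q)=\langle\operatorname{tr}G_1^\dagger R_1G_1q\rangle=\langle\operatorname{tr}\eta^*(R_1)Jq\rangle .
$$

Consequently,

$$
\frac d{dt}\phi(t,B_t)=\frac{\operatorname{tr}(1-q)^2}t+\mathcal E_t,\qquad
\mathcal E_t=\langle\operatorname{tr}\eta^*(R_1-\bar R)(J-1)q\rangle . \tag{B2}
$$

*The error term.* Put $K'=K/\epsilon$ and $\bar Y=\epsilon+B+t\Omega$. Equation (14) implies $\bar Y/K'\le Y_j\le K'\bar Y$. Since $\bar Y+s^2\bar Y^{-1}\ge2s$, it follows that

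$$
t\Omega\le K'Y_1,\qquad \|R_j\|\le\min(1/\epsilon,K'/s)\le\frac{2K'}{1+s}.
$$

Let $T_1=R_1$. For $k=2$, also let $T_2=sR_1Y_2^{-1}=sY_1^{-1}R_2$. Then

$$
\delta R_1=\sum_{j\le k}(-1)^jT_j\,\delta Y_j\,T_j^\dagger,\qquad T_jY_jT_j^\dagger\le R_1,\qquad T_j^\dagger Y_1T_j\le R_j .
$$

For Hermitian $H$, the Gaussian Poincaré inequality gives

$$
\operatorname{Var}(\operatorname{tr}HR_1)\le\frac{2t^2}n\sum_j\langle\|T_j^\dagger HT_jG_j\|_2^2\rangle
\le\frac{2t}n\sum_j\big\langle\|R_1\|\operatorname{tr}T_j^\dagger H^2T_j\big\rangle .
$$

Sum over $H=H_a$ and use Eq. (B1):

$$
\langle\|\eta^*(R_1-\bar R)\|_2^2\rangle\le\frac2{n^2}\sum_j\langle K'\|R_1\|\operatorname{tr}R_j\rangle\le\frac{C_\epsilon^2}{n(1+s)^2}.
$$

By the Cauchy-Schwarz inequality, $|\mathcal E_t|\le C_\epsilon/(1+s)$.

*The main term.* Let $Q=\int_0^1q^2\,dt$, so that $0<Q\le\mathbb 1$ and $B_0=\eta(Q)$. For any matrix $y\ge0$, completing the square gives

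$$
t^{-1}\operatorname{tr}(1-q)^2+\operatorname{tr}q^2y\ge\operatorname{tr}y(1+ty)^{-1}.
$$

Take $y=Q^{-1}-1$ and integrate over $t$:

$$
\int_0^1\operatorname{tr}(1-q)^2\frac{dt}t\ge\operatorname{tr}(Q-1-\ln Q).
$$

Write $Q=\sum_aQ_a|a\rangle\langle a|$ and $\Omega_a=\eta(|a\rangle\langle a|)$. By Eq. (B1), $\operatorname{tr}\Omega_a\le1$ and $\sum_a\Omega_a=\Omega$. The relative entropy

$$
D(A\|B)=\operatorname{tr}(A\ln A-A\ln B-A+B)
$$

is jointly convex and homogeneous [1], hence subadditive. Therefore

$$
\operatorname{tr}(Q-1-\ln Q)\ge\sum_aD(\Omega_a\|Q_a\Omega_a)\ge D(\Omega\|B_0)\ge\sum_iI(\mu_i,b_i).
$$

Here $b_i$ are the eigenvalues of $B_0$, ordered like the $\mu_i$. The last step is von Neumann's trace inequality.

Integrating Eq. (B2) now gives

$$
\phi(1,0)\ge\sum_i\Big[\frac1k\ln\big(s^k+(\epsilon+b_i)^k\big)+I(\mu_i,b_i)\Big]-\frac{C_\epsilon}{1+s}.
$$

For $k=1$, rename $s+\epsilon$ as $s$ and double $C_\epsilon$. For $k=2$, drop $\epsilon$ on the right. Subtracting $n\ln s$ and minimizing over each $b_i$ proves Eqs. (12) and (13). ∎
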